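# The Price of Oscillation in Dynamic Community Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Tantipathananandh, Berger-Wolf and Kempe, an individual pays $\alpha$ for switching communities, $\beta_1$ for missing a meeting of its own community, $\beta_2$ for visiting another, and $\gamma$ for each distinct community it joins after the first. The last cost is meant to tell oscillation from wandering. We ask whether an efficient algorithm can make any use of it, and how each cost affects approximability.

For fixed $\alpha,\beta_1,\beta_2>0$ and $\gamma\ge0$, we show that the approximation threshold lies between $1+\gamma/\alpha$ and $2(1+\gamma/\alpha)$. The lower bound assumes P $\ne$ NP and uses the recent Unique Games Theorem. The upper bound is unconditional. For $\gamma=0$ it is a $(2+\epsilon)$-approximation, where the earlier constant grew linearly with $\alpha/\min(\beta_1,\beta_2)$. If everyone is observed at all times and $\beta_2\ge2\alpha$, the lower bound is attained by the original bipartite matching heuristic, which ignores $\gamma$.

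**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory.

**Keywords:** Dynamic Social Networks, Community Identification, Approximation.

## 1. INTRODUCTION

People and animals move between communities, and not all movement means the same thing. Consider two individuals with affiliation sequences $\langle A,B,A,B,A\rangle$ and $\langle A,B,C,D,E\rangle$. Each switches four times, but the first has two homes and the second has none. Tantipathananandh, Berger-Wolf and Kempe [12] built this distinction into their formulation of community identification as a coloring problem. Both individuals pay $4\alpha$ for switching, but their color costs are $\gamma$ and $4\gamma$.

To benefit from the distinction, an algorithm must recognize that a group seen today is the return of a community seen long ago. It is noted in [12] that the bipartite matching heuristic tends to miss such returns, since it compares only consecutive time steps. We ask whether any efficient algorithm does better in the worst case. More generally, which of the four costs determine how well the problem can be approximated?

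The problem was shown to be APX-hard in [12], by a reduction with $\beta_1=0$. Tantipathananandh and Berger-Wolf [11] later gave approximation guarantees for the model with $\gamma=0$. Their ratio is $\max\{1,2\alpha/\beta_2\}$ when everyone is always observed, and $\max\{2,2\alpha/\beta_1,4\alpha/\beta_2\}$ in general. These ratios deteriorate when switching is expensive, which is the setting used to look for stable communities. For $\gamma=0$, the problem is also a special case of weighted correlation clustering, which has an approximation ratio logarithmic in the input size [3].

In this paper, we show that for fixed positive costs the single quantity $1+\gamma/\alpha$ determines the approximability to within a factor of two.

1. If $\alpha,\beta_2>0$, every ratio below $1+\gamma/\alpha$ is NP-hard to achieve, even when everyone is always observed. This is exactly the factor lost by treating every switch as a move to a new community. The proof uses the Unique Games Theorem [9].
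2. For fixed $\beta_1,\beta_2>0$ and any $\alpha>0$, the ratio $(2+\epsilon)(1+\gamma/\alpha)$ is achievable in deterministic polynomial time. For $\gamma=0$, this improves the general ratio of [11] whenever that ratio exceeds 2. An arbitrarily small fixed absence cost suffices, although with $\beta_1=0$ every constant ratio is hard.
3. If everyone is always observed and $\beta_2\ge 2\alpha>0$, the matching heuristic meets the lower bound. For other positive $\alpha,\beta_2$, a variant comes within an additive term independent of $\alpha$ and $\gamma$.

These results are proved in Sections 2, 3 and 4, respectively. The main algorithm reverses the order of work in [12], where groups are colored first and individuals second. We show that every community can be cut cheaply into pieces whose meetings can be predicted from a constant number of members. All such predictions can be enumerated, and a linear program chooses among them.

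Several of our tools come from earlier work. The linear program and its rounding adapt Kleinberg and Tardos [7], and pricing whole clusters is in the spirit of the cluster LP [1]. Replacing a set by a constant-size sample is familiar from consensus problems [8]. The hardness proof uses tuples of neighbors, as in Khot and Regev [6], and decodes a coloring as in the reduction from Unique Games to Multicut of Steurer and Vishnoi [10].

## 2. PRELIMINARIES

We use the model of [12]. There is a set $X$ of $n$ individuals. At each time $t=1,\dots,T$, we observe a collection $P_t$ of disjoint non-empty *groups* $g\subseteq X$. Let $O_t$ be their union. The observations are *complete* if $O_t=X$ for all $t$.

### 2.1 Problem Formulation

The graph $G$ has an *individual vertex* $v_{i,t}$ for each $i$ and $t$, and a *group vertex* $v_{g,t}$ for each $g\in P_t$. Edges of weight $\alpha$ join $v_{i,t}$ to $v_{i,t+1}$. Edges of weight $\beta_2$ join $v_{i,t}$ to $v_{g,t}$ when $i\in g$. A vertex coloring is *valid* if groups at the same time have distinct colors. Its cost has four parts:

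- **Switch:** $\alpha$ whenever $v_{i,t}$ and $v_{i,t+1}$ have different colors.
- **Absence:** $\beta_1$ whenever $v_{i,t}$ and $v_{g,t}$ have the same color and $i\notin g$.
- **Visit:** $\beta_2$ whenever $v_{i,t}$ and $v_{g,t}$ have different colors and $i\in g$.
- **Color:** $\gamma$ for each color that an individual uses after its first.

COMMUNITY INTERPRETATION asks for a valid coloring of minimum cost, denoted OPT. The parameters are non-negative rationals. If $\beta_2=0$ or $\alpha=\gamma=0$, then $\mathrm{OPT}=0$, so we exclude these cases. A new color requires a switch, so every coloring satisfies

$$\text{color cost}\ \le\ \gamma\cdot(\text{number of switches}).\tag{1}$$

For fixed parameters, the *approximation threshold* is the infimum of the ratios achievable in deterministic polynomial time.

### 2.2 Hardness of Approximation

Our only external input is the following result from a recent preprint. Its statement is equivalent to Khot's Unique Games Conjecture [4, 5], so our lower bounds can also be read as consequences of that conjecture.

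**THEOREM 1** ([9, Theorem 1.1]). *For every $\eta\in(0,1/2)$, there is a finite vector space $\Sigma$ over $\mathbb F_2$ for which the following is NP-hard. Given a simple bipartite graph $(U,W,E)$ with an equation $x_w=x_u+c_e$ over $\Sigma$ for each edge $e=uw$, distinguish between:*

- *YES: some assignment satisfies at least a $1-\eta$ fraction of the equations.*
- *NO: no assignment satisfies more than an $\eta$ fraction.*

We build observations in which everyone switches often. In the YES case, individuals can oscillate among a few communities. In the NO case, almost every switch leads to a new one.

**THEOREM 2.** *Fix costs with $\beta_2>0$ and $\alpha+\gamma>0$. It is NP-hard to approximate* COMMUNITY INTERPRETATION

*(a) within any constant less than $1+\gamma/\alpha$, if $\alpha>0$;*

*(b) within any constant, if $\alpha=0$;*

*(c) within any constant, if $\beta_1=0$.*

*Parts (a) and (b) hold even for complete observations.*

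Part (c) is essentially the known hardness of Multicut [2, 10]. We include it because the same construction gives it.

PROOF. Fix integers $D,R\ge1$, let $r=\lceil(\alpha+\gamma)/\beta_2\rceil$, and then choose $\eta$ small. Take an instance of Theorem 1, delete isolated vertices, and let $q=|\Sigma|$.

*Construction.* A *star* is a tuple $(u;e_1,\dots,e_D)$ of not necessarily distinct edges $e_j=uw_j$ at a vertex $u\in U$. The *ideal distribution* picks $u$ in proportion to its degree $d_u$, and then picks the $D$ edges independently and uniformly. Make $\lceil(|E|/d_u)^{D-1}\rceil$ copies of each star at $u$. Without rounding, these multiplicities would be proportional to the ideal probabilities. Rounding at most doubles them, so any event is at most twice as likely for a uniformly random copy as under the ideal distribution.

There is one individual for each copy of a star and each vector $(a_1,\dots,a_R)\in\Sigma^R$. Time is divided into *rounds* $(j,w,p)\in[D]\times W\times[R]$, in lexicographic order. Each round consists of $r$ identical time steps.

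An individual is *active* in round $(j,w,p)$ if $w_j=w$. The active individuals form $q$ groups, indexed by the value of $a_p+c_{e_j}$. Everyone else, if anyone, forms one *waiting group*. The observations are complete and of polynomial size, and each individual is active in exactly $DR$ rounds.

*The YES case.* Let $x$ be a good assignment. Give all waiting groups color 0, and give the active group with index $b$ in round $(j,w,p)$ the color $(p,b+x_w)$. This is valid. Every individual takes the color of its current group, so there are no visits or absences.

For each $j$, an individual's $R$ active rounds are consecutive, so it switches at most $D(R+1)$ times in total. If $e_j$ is satisfied, its color in round $(j,w_j,p)$ is $(p,a_p+x_u)$, which does not depend on $j$. It therefore uses at most $1+R$ colors, plus $R$ for each $j$ with $e_j$ violated. On average there are at most $2\eta D$ such $j$. The average cost per individual is at most

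$$\alpha D(R+1)+\gamma R(1+2\eta D).\tag{2}$$

*The NO case.* A random assignment shows that $1/q\le\eta$. Fix any valid coloring. An individual's group in *slot* $(j,p,k)$ is its group in the $k$th step of round $(j,w_j,p)$. Fix two slots $(j,p,k)$ and $(j',p',k')$ with $(j,p)\ne(j',p')$. We claim that a random individual's groups in these slots have the same color with probability at most $4\eta$.

If $p\ne p'$, condition on everything except $a_p$. The second group is then fixed, and the first is uniform among $q$ groups of distinct colors. The probability is at most $1/q$.

Now let $p=p'$, so $j\ne j'$. Let $\phi_w(b)$ be the color of active group $b$ in step $k$ of round $(j,w,p)$. Define $\phi'_w(b)$ in the same way from $j'$ and $k'$. These maps are injective in $b$. Order the colors uniformly at random, and let $y_w$ and $y'_w$ be the indices at which $\phi_w$ and $\phi'_w$ take their earliest colors.

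For a fixed star, let $N$ be the number of $a\in\Sigma$ with
$$\phi_{w_j}(a+c_{e_j})=\phi'_{w_{j'}}(a+c_{e_{j'}}).$$
These equalities involve $N$ distinct colors, and the two maps use at most $2q$ colors in all. With probability at least $N/(2q)$, the earliest color used by the two maps is one of these $N$. In that case,

$$y_{w_j}+c_{e_j}=y'_{w_{j'}}+c_{e_{j'}}.\tag{3}$$

On the other hand, fix $y$ and $y'$. Assign $y_w$ to each $w\in W$, and assign $y'_{w'}+c_{uw'}$ to each $u\in U$, where $w'$ is a random neighbor of $u$. The expected fraction of satisfied equations equals the ideal probability of (3), which is therefore at most $\eta$. For a random copy of a star, it follows that $\mathbb E[N/(2q)]\le2\eta$. The probability in the claim is $\mathbb E[N/q]$, so the claim holds.

By a union bound over pairs of slots, all but a $2(DRr)^2\eta$ fraction of the individuals never see the same group color in two different active rounds. Consider such an individual, and suppose that in $h$ of its active rounds it has its group's color at least once. It then uses at least $h$ colors, and pays at least $(h-1)(\alpha+\gamma)$ for switches and colors. In each other active round, it pays $r\beta_2\ge\alpha+\gamma$ for visits. The average cost per individual is thus at least

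$$\bigl(1-2(DRr)^2\eta\bigr)(DR-1)(\alpha+\gamma).\tag{4}$$

*The gap.* Take $R=D$ large and then $\eta$ small. After division by $D^2$, (2) approaches $\alpha$ and (4) approaches $\alpha+\gamma$. This proves (a) and (b).

For (c), take $D=2$ and $R=1$, and delete the waiting groups. The proof of (4) did not use them. In the YES case, let each individual hold the color of its $j$th active group throughout all rounds $(j,\cdot,\cdot)$. Absences are free, and the individual switches only if $e_1$ or $e_2$ is violated. The average cost is at most $4\eta(\alpha+\gamma)$, so the gap is unbounded as $\eta\to0$. □

## 3. FINDING APPROXIMATE COLORINGS

We now approach the lower bound to within a factor of two. Until Section 3.4, we take $\gamma=0$.

Let $\beta=\beta_2$ if the observations are complete, and $\beta=\min(\beta_1,\beta_2)$ otherwise. Assume $\beta>0$. For an integer $L\ge2$, put

$$\kappa=\frac{\beta_1+2\beta_2}{\beta},\qquad \delta=\frac1{16\kappa L},\qquad s=\lceil128\kappa^2L^2\rceil .$$

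We describe a community by its members and its meetings. A *roster* $C$ specifies a set $C_t\subseteq X$ for each time. A *schedule* $A$ specifies an *option* $A_t\in P_t\cup\{\bot\}$ for each time, where $\bot$ means that the community does not meet. The *turnover* of a roster is $b(C)=\sum_{t<T}|C_t\triangle C_{t+1}|$. For $Y\subseteq X$, define

$$H_t(Y,\bot)=\beta_2|Y\cap O_t|,\qquad H_t(Y,g)=\beta_2|(Y\cap O_t)\triangle g|+\beta_1|Y\setminus g|,$$

and let $h_t(Y)$ be the minimum of $H_t(Y,z)$ over all options $z$. The *price* of a community is

$$F(C,A)=\alpha\, b(C)+\sum_tH_t(C_t,A_t).$$

Let $S(C,A)$ consist of the vertices $v_{i,t}$ with $i\in C_t$ and $v_{g,t}$ with $g=A_t$. Then $F(C,A)$ is the weight of the edges leaving $S(C,A)$, plus the cost of the absences inside it. A bichromatic edge leaves two color classes, so the classes of an optimal coloring satisfy

$$\sum F(C,A)\le2\,\mathrm{OPT}.\tag{5}$$

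Given a roster, its cheapest schedule can be chosen one time step at a time, without regard to other communities. Two communities may then claim the same group. The rounding in Section 3.3 resolves such conflicts at no further loss.

### 3.1 Cutting Communities into Pieces

A community may replace its membership many times, so no small sample represents it throughout. We first cut it into pieces of limited turnover. The *piece* of $C$ on a time interval $J$ agrees with $C$ on $J$ and is empty elsewhere. Its *internal turnover* counts only the transitions $(t,t+1)$ within $J$.

**LEMMA 3.** *For any roster $C$, the times with $C_t\neq\emptyset$ can be partitioned into intervals so that the pieces have total turnover at most $(1+6/L)\,b(C)$, and the piece on each interval $J$ has internal turnover at most $L^3\min_{t\in J}|C_t|$.*

PROOF. Cutting at the transition $(t,t+1)$ increases the total turnover by $2|C_t\cap C_{t+1}|$. Call $|C_t\cap C_{t+1}|$ the *width* of the cut. First make all cuts of width zero, and discard the times at which $C_t$ is empty.

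Next we control the size. For $j\ge0$, a *$j$-crossing* is an interval with $|C_t|\le L^j$ at one end, $|C_t|\ge L^{j+1}$ at the other, and sizes strictly between these values at all interior times. Distinct $j$-crossings share no transition. Along each of them, the size clamped to $[L^j,L^{j+1}]$ changes by $(L-1)L^j$. The total variations of these clamped sizes, summed over $j$, are at most $b(C)$.

Cut every $j$-crossing next to its smaller end. This cut has width at most $L^j$, so the total width over all $j$ is at most $b(C)/(L-1)$.

Consider a resulting interval, with minimum size $m\ge1$ and maximum size $M$. Let $j\ge0$ be least with $L^j\ge m$. The interval contains no $j$-crossing, so $M<L^{j+1}<L^2m$.

Finally, scan this interval while summing the turnover. Whenever the sum reaches $LM$, cut at the current transition and reset the sum. Each cut has width at most $M$, so over all intervals these cuts have total width at most $b(C)/L$. Each final piece has internal turnover less than $LM<L^3m$. The total increase in turnover is at most $2b(C)\bigl(\frac1{L-1}+\frac1L\bigr)\le6b(C)/L$. □

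### 3.2 Predicting Meetings from Delegates

A *delegation* consists of a number $m\in\{1,\dots,n\}$ and a list of $s$ individuals, with repetition allowed. At time $t$, let $\hat p(g)$ be the fraction of the list that lies in $g$. The delegation gives $\bot$ the score $\hat\sigma(\bot)=0$, and gives each group the score

$$\hat\sigma(g)=(\beta_1+2\beta_2)\,m\,\hat p(g)-\beta_1m-\beta_2|g|.$$

It *chooses* an option of highest score, breaking ties in a fixed way.

The next lemma bounds the error of this choice relative to $h_t$. An additive bound would not suffice, because the same delegation may serve for arbitrarily many time steps at which $h_t$ is nearly zero.

**LEMMA 4.** *Let $\emptyset\ne K\subseteq Y\subseteq X$ with $|Y\setminus K|\le\delta|Y|$. Form a delegation from $m=|K|$ and $s$ independent uniform members of $K$. At any time $t$, its choice $\hat z$ satisfies*
$$\mathbb E\,H_t(Y,\hat z)\le(1+1/L)\,h_t(Y).$$

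PROOF. Write $h=h_t(Y)$, let $z^*$ attain it, and put $\lambda=\beta|Y|$. Say that an individual *agrees* with the group containing it, or with $\bot$ if it is unobserved. Each member of $Y$ agrees with exactly one option, and contributes at least $\beta$ to $H_t(Y,z)$ for every other option $z$. Hence

$$H_t(Y,z)+h\ge\lambda\qquad\text{for all }z\ne z^*.\tag{6}$$

Let $p(z)$ be the fraction of $K$ that agrees with $z$. The same observation gives $1-p(z^*)\le h/(\beta m)$, and so

$$\sum_gp(g)(1-p(g))\le2(1-p(z^*))\le\frac{2h}{\beta m}.$$

The sampling error $Z=\kappa\beta m\bigl(\sum_g(\hat p(g)-p(g))^2\bigr)^{1/2}$ therefore satisfies

$$\mathbb E Z^2\le\frac{2\kappa^2\lambda h}{s}\le\frac{\lambda h}{64L^2}.\tag{7}$$

Define the true score by $\sigma(z)=H_t(Y,\bot)-H_t(Y,z)$. Then $\sigma(\bot)=0$ and

$$\sigma(g)=(\beta_1+2\beta_2)|Y\cap g|-\beta_1|Y|-\beta_2|g|.$$

Replacing $Y$ by $K$ changes this by at most $\kappa\beta|Y\setminus K|\le\lambda/(16L)$. Replacing $|K\cap g|$ by $m\hat p(g)$ changes it by at most a further $Z$, and yields $\hat\sigma(g)$. Since $\hat z$ maximizes $\hat\sigma$, the excess $\xi=H_t(Y,\hat z)-h$ satisfies

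$$\xi\le2Z+\frac{\lambda}{8L}.\tag{8}$$

If $h\ge\lambda/4$, then (7) gives $\mathbb EZ\le h/(4L)$, and (8) gives $\mathbb E\xi\le h/L$.

If $h<\lambda/4$, then by (6) either $\xi=0$ or $\xi>\lambda/2$. In the latter case, (8) gives $\xi\le4Z$. In both cases, $\xi\le2\xi^2/\lambda\le32Z^2/\lambda$. By (7), $\mathbb E\xi\le h/(2L^2)$. □

We can now define the candidate schedules. Choose at most $Q=1+16\kappa L^4$ disjoint time intervals and one delegation for each. Follow that delegation's choices on its interval, and use $\bot$ at all other times. Let $\mathcal A$ be the set of all schedules obtained in this way.

**LEMMA 5.** *There are rosters $C^k$ and schedules $A^k\in\mathcal A$ such that every individual vertex lies in exactly one set $S(C^k,A^k)$, and*
$$\sum_kF(C^k,A^k)\le2(1+6/L)\,\mathrm{OPT}.$$

PROOF. Apply Lemma 3 to the roster of each color class of an optimal coloring. The resulting pieces are the rosters $C^k$.

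Consider a piece $C$ on an interval $J$, with minimum size $\mu$. Scan $J$ while summing the turnover. Whenever the sum reaches $\delta\mu$, break at the current transition and reset the sum. This divides $J$ into at most $1+L^3/\delta=Q$ subintervals, each with internal turnover less than $\delta\mu$.

For a subinterval $I$, let $K=\bigcap_{t\in I}C_t$. For $t\in I$, each member of $C_t\setminus K$ enters or leaves within $I$. Thus $|C_t\setminus K|\le\delta|C_t|$, and in particular $K\neq\emptyset$. By Lemma 4 and linearity of expectation, some delegation makes choices $\hat z_t$ with

$$\sum_{t\in I}H_t(C_t,\hat z_t)\le(1+1/L)\sum_{t\in I}h_t(C_t).$$

These delegations define a schedule in $\mathcal A$ for the piece. Compared with the sum in (5), the turnover terms have grown by a factor of at most $1+6/L$, and the other terms by a factor of at most $1+1/L$. □

### 3.3 Coloring from Candidate Schedules

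Let $\omega_{uv}$ be the weight of the edge $uv$ of $G$. For $v=v_{i,t}$, let $a(v,A)=\beta_1$ if $A_t$ is a group not containing $i$. In all other cases, including group vertices $v$, let $a(v,A)=0$.

Our linear program has a variable $x_{v,A}\in[0,1]$ for each vertex $v$ and each $A\in\mathcal A$. It minimizes

$$\sum_{uv}\omega_{uv}\sum_A|x_{u,A}-x_{v,A}|+\sum_v\sum_Aa(v,A)\,x_{v,A}\tag{9}$$

subject to two conditions:

- $\sum_Ax_{v,A}=1$ for every individual vertex $v$.
- $x_{v_{g,t},A}=0$ unless $A_t=g$.

The variables of a group vertex need not sum to one. A group may thus be claimed by several schedules, or by none.

Given the communities of Lemma 5, let $x_{\cdot,A}$ be the indicator of the union of the sets $S(C^k,A^k)$ with $A^k=A$. This is feasible. An edge that leaves a union also leaves one of its sets, so the optimum of (9) is at most $2(1+6/L)\mathrm{OPT}$.

We round with the threshold sets of Kleinberg and Tardos [7]. The missing constraint on group vertices does no harm, because every edge has an individual endpoint.

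**LEMMA 6.** *From a feasible $x$, a valid coloring of cost at most (9) can be computed deterministically, in time polynomial in the size of the program and of $x$.*

PROOF. Let $V'$ be the set of uncolored vertices, initially all vertices. Let $\Phi(V')$ be the part of (9) contributed by the vertices of $V'$ and the edges with both ends in $V'$.

Suppose that $V'$ contains an individual vertex. For $A\in\mathcal A$ and $\tau\in(0,1]$, let $S=\{v\in V':x_{v,A}\ge\tau\}$. Let $\mathrm{pay}(A,\tau)$ be the weight of the edges between $S$ and $V'\setminus S$, plus $\sum_{v\in S}a(v,A)$. Then

$$\sum_A\int_0^1\mathrm{pay}(A,\tau)\,d\tau=\Phi(V')\le\sum_A\int_0^1\bigl(\Phi(V')-\Phi(V'\setminus S)\bigr)\,d\tau .$$

The equality holds term by term. For the inequality, each non-zero term of $\Phi(V')$ involves some individual vertex $v\in V'$. The term disappears whenever $v\in S$, and the pairs $(A,\tau)$ for which this happens have total measure $\sum_Ax_{v,A}=1$.

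Pairs with $S=\emptyset$ contribute zero to both integrals, and the remaining pairs have positive measure. Hence some non-empty $S$ has

$$\mathrm{pay}(A,\tau)\le\Phi(V')-\Phi(V'\setminus S).$$

We find one by trying every $A$ and every positive value $x_{v,A}$ as $\tau$. We give $S$ a new color, remove it from $V'$, and repeat. When only group vertices remain, each receives its own new color.

Each $S$ contains at most one group per time step, so the coloring is valid. The absences in its color cost at most $\sum_{v\in S}a(v,A)$. Every bichromatic edge is paid for when its first endpoint is colored. The payments sum to at most the initial value of $\Phi$, which is (9). □

### 3.4 Guarantee and Time Complexity

Combining the lemmas and restoring the color cost gives the main algorithmic result.

**THEOREM 7.** *Let $\alpha,\beta_2>0$ and $\gamma\ge0$, and suppose that $\beta_1>0$ or the observations are complete. For $\epsilon\in(0,1]$, a valid coloring of cost at most*
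$$(2+\epsilon)(1+\gamma/\alpha)\,\mathrm{OPT}$$
*can be computed deterministically in time $(nT)^{O(\kappa^3/\epsilon^6)}$ times a polynomial in the input length. The exponent does not depend on $\alpha$ or $\gamma$.*

PROOF. Take $L=\lceil12/\epsilon\rceil$. An interval with a delegation can be specified in at most $T^2n^{s+1}$ ways, so

$$|\mathcal A|\le(1+T^2n^{s+1})^Q=(nT)^{O(\kappa^3L^6)}.$$

If $\gamma=0$, we enumerate $\mathcal A$, solve (9), and apply Lemma 6. The cost is at most $2(1+6/L)\mathrm{OPT}\le(2+\epsilon)\mathrm{OPT}$.

If $\gamma>0$, we run this algorithm with the costs $(\alpha+\gamma,\beta_1,\beta_2,0)$. For every coloring, the modified cost is at least the true cost by (1), and at most $1+\gamma/\alpha$ times the true cost. □

## 4. MATCHING HEURISTICS

For complete observations, much simpler algorithms approach the lower bound. Given times $t$ and $t'$, consider matchings between $P_t$ and $P_{t'}$, with weight $|g\cap g'|$ on the pair $(g,g')$. Let $d(t,t')$ be $n$ minus the maximum weight. To color time $t'$ *from* time $t$, compute a maximum weight matching, let the matched groups at $t'$ inherit their partners' colors, and give the other groups new colors.

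The bipartite matching heuristic of [12] colors each time from the preceding one. We let every individual take its group's color. Recoloring the individuals optimally, as in [12], can only lower the cost.

When switching is expensive, we match less often. Let $\ell=\min\{T,\lceil2\alpha/\beta_2\rceil\}$. For an offset $o\in\{1,\dots,\ell\}$, call the times $o,o+\ell,o+2\ell,\dots$ *snapshots*. Let $\pi(t)$ be the latest snapshot not after $t$, or $o$ if $t<o$. The *Sparse Matching* algorithm tries every offset as follows and returns the cheapest result:

1. Give the groups at time $o$ distinct colors, and color each later snapshot from the preceding snapshot.
2. Color every other time $t$ from $\pi(t)$.
3. At time $t$, give each individual the color of its group at time $\pi(t)$.

For $\beta_2\ge2\alpha$, we have $\ell=1$, and this is the original heuristic. The guarantee in that case also follows from the analysis in [11] together with (1). What is new there is its optimality.

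**THEOREM 8.** *For complete observations and $\alpha,\beta_2>0$, Sparse Matching has approximation ratio at most*
$$1+\gamma/\alpha+3(1+\beta_1/\beta_2).$$
*If $\beta_2\ge2\alpha$, the ratio is at most $1+\gamma/\alpha$, and no polynomial-time algorithm has a smaller constant ratio unless P $=$ NP.*

PROOF. Suppose that an optimal coloring has $\psi$ switches and $\nu$ visits, of which $\nu_t$ occur at time $t$. Its equally colored groups at times $t$ and $t'$ form a matching. This matching counts every individual that visits at neither time and does not switch in between. Hence

$$d(t,t')\le\nu_t+\nu_{t'}+(\text{number of its switches between }t\text{ and }t').\tag{10}$$

Choose an offset for which the sum of $\nu_t$ over the snapshots is at most $\nu/\ell$.

If $\ell=T$, there is one snapshot and our coloring has no switches. Otherwise $\ell\ge2\alpha/\beta_2$, and summing (10) over consecutive snapshots bounds our switches by

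$$\psi+2\nu/\ell\le(\alpha\psi+\beta_2\nu)/\alpha\le\mathrm{OPT}/\alpha.$$

By (1), switches and colors together cost at most $(1+\gamma/\alpha)\mathrm{OPT}$.

Our coloring has $d(t,\pi(t))$ visits at time $t$. Each snapshot equals $\pi(t)$ for at most $2\ell$ times $t$. Each transition lies between $t$ and $\pi(t)$ for at most $\ell-1<2\alpha/\beta_2$ times $t$. By (10), the number of visits is at most

$$3\nu+(2\alpha/\beta_2)\psi\le3\,\mathrm{OPT}/\beta_2.$$

With complete observations, every absence is accompanied by a visit of the same individual at the same time. Visits and absences therefore cost at most $3(1+\beta_1/\beta_2)\mathrm{OPT}$, and they cost nothing if $\ell=1$. The lower bound is Theorem 2(a). □

## 5. CONCLUSIONS

Table 1 collects the results. For fixed positive costs, the approximation threshold is determined to within a factor of two by $1+\gamma/\alpha$. For complete observations with $\beta_2\ge2\alpha>0$, trying to recognize oscillation brings no improvement in the worst-case ratio. For example, under the setting $(1,0,3,1)$ used for the synthetic data in [12], the threshold for complete observations is exactly 2.

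| Observations | Fixed costs, with $\beta_2>0$ | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | $\alpha,\beta_1>0$ | $1+\gamma/\alpha$ | $2(1+\gamma/\alpha)$ |
| complete | $\beta_2\ge2\alpha>0$ | $1+\gamma/\alpha$ | $1+\gamma/\alpha$ |
| complete | $\alpha>0$ | $1+\gamma/\alpha$ | $\min\{2+2\gamma/\alpha,\ 4+\gamma/\alpha+3\beta_1/\beta_2\}$ |
| complete or arbitrary | $\alpha=0<\gamma$ | no constant | – |
| arbitrary | $\beta_1=0<\alpha+\gamma$ | no constant | – |

**Table 1: Bounds on the approximation threshold. The lower bounds use Theorem 1 and assume P $\ne$ NP.**

Two questions remain. We have not closed the factor of two in the first row. In addition, the algorithm of Theorem 7 has a very large exponent and is not practical. It would be useful to know whether its ratio can be achieved in time $f(\kappa,\epsilon)$ times a fixed polynomial.
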